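# Joint maximum likelihood of phylogenies and ancestral states can converge to any prescribed tree under suitable reversible models

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint maximum likelihood treats ancestral sequences as parameters and optimizes them together with the tree. It is known to shrink some branches to length zero. In this paper, we show that it can also replace the whole phylogeny by any other. Given two binary trees on the same taxa and an alphabet of at least five states, we construct a reversible substitution model and arbitrarily short branch lengths on the first tree such that joint inference, using the correct model, converges to the second tree with every branch length positive. The same holds for four states when the two trees share a three-taxon outgroup. Three states suffice to turn a four-taxon Farris tree into a Felsenstein tree. These models are built for the purpose and contain rare, short-lived states. In contrast, we prove that under the binary symmetric model on four taxa, no wrong topology has a higher limiting joint likelihood than the true one, for any positive finite branch lengths.

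## Introduction

The likelihood of a phylogeny is a sum over the unobserved states at its internal nodes. Barry and Hartigan [1987] proposed keeping only the largest term of this sum. The resulting method is called ancestral or joint maximum likelihood, and Sagulenko et al. [2018] use it as a fast approximation on trees with short branches. Maximizing the full sum is statistically consistent [Chang, 1996, RoyChoudhury et al., 2015], whereas maximizing its largest term is not. How wrong can the resulting tree be?

Mossel et al. [2009] showed that, under the binary symmetric model, joint inference can collapse every internal branch. They pointed out that a collapsed tree contains no false grouping, and Steel [2011] recorded as open whether the method can converge to an incorrectly resolved tree. Shaw and Matsen [2017] proposed a specific failure of this kind: binary data from a four-taxon "Farris zone" tree [Siddall, 1998] should lead to the topology that separates its two long branches. Their comparison ties the branch lengths together in pairs. The journal version [Shaw et al., 2019] instead establishes collapse of the internal branch and bias in branch lengths. We know of no published example in which the unconstrained estimator converges to a fully resolved wrong tree.

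Here we show that, over the class of reversible models, the limit of joint inference need not bear any relation to the generating tree. With five or more states, any binary topology can be made to converge to any other, even when all branches are arbitrarily short. With the four states of DNA this remains true after adding a three-taxon outgroup. With three states we obtain the Farris zone failure that Shaw and Matsen proposed. We also show that this failure cannot occur in their own setting, the binary symmetric model on four taxa. All of these results come from comparing the number of competing ancestral histories with Euler's number $e$, which lies between two and three.

## Joint phylogenetic likelihood

A *model* is an irreducible, reversible rate matrix $Q$ on an alphabet $\mathcal A$ of $r$ states, with stationary probabilities $\pi_a$. Its *mean rate* is $\sum_a\pi_a|Q(a,a)|$. For $r=4$ these are the general time-reversible (GTR) models of DNA. A branch of length $t\in[0,\infty]$ has transition matrix $P_t=\exp(tQ)$, where $P_\infty$ is defined as a limit.

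A *topology* $\tau$ is an unrooted binary tree on the taxa $1,\dots,m$, and we identify each branch with the split of the taxa that it induces. We call $(\tau,t)$ *resolved* if all of its $2m-3$ branch lengths are positive and finite. The data are $n$ independent site patterns $\mathbf y_1,\dots,\mathbf y_n\in\mathcal A^m$, drawn from the stationary process on a resolved tree $(\tau^*,t^*)$. The generating model $Q$ is known and is the one used for inference.

Write $\mathbf h$ for the states at the internal nodes. A *joint estimate* is any global maximizer over $(\tau,t)$ of

$$\prod_{i=1}^n\max_{\mathbf h}\Pr(\mathbf y_i,\mathbf h\mid\tau,t).$$

If $p^*$ is the generating distribution of site patterns, the corresponding objective for infinitely long sequences is

$$\ell(\tau,t)=\sum_{\mathbf y}p^*(\mathbf y)\log\max_{\mathbf h}\Pr(\mathbf y,\mathbf h\mid\tau,t).$$

We say that joint inference *converges to the resolved tree* $\tau'$ if, almost surely, for all large $n$ every joint estimate is resolved and has topology $\tau'$.

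## Limits of joint inference

This section states the results. Their proofs are in the Appendix.

### Convergence to an arbitrary topology

Two topologies *share a three-taxon outgroup* if, after numbering the taxa suitably, both contain the splits that separate $\{1,2\}$ and $\{1,2,3\}$ from the remaining taxa.

**Theorem 1.** *Let $\tau^*$ and $\tau'$ be distinct topologies on the same taxa. Assume either that $r\ge5$, or that $r=4$ and the two topologies share a three-taxon outgroup. Then there is a vector $t^\circ$ of positive branch lengths on $\tau^*$ with the following property. For every sufficiently small $g>0$ there is an $r$-state model $Q_g$, with mean rate between $1/2$ and $2$, under which joint inference on data from $(\tau^*,gt^\circ)$ converges to the resolved tree $\tau'$. This convergence persists on an open neighborhood of $(Q_g,gt^\circ)$.*

In particular, with five states every inferred internal branch can be false. The vector $t^\circ$ does not depend on $g$, so the proportion of variable sites can be made arbitrarily small while the ratios between branch lengths stay fixed.

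The intuition is as follows. Suppose that the patterns displaying some split have total frequency $\nu$, but their best single histories account for only $\beta$. Inserting a branch of length $s>\beta$ for that split gains about $\nu\log(s/\beta)$ at these sites and loses about $s$ at the others. The net gain is largest at $s=\nu$, where it equals

$$\nu\log\frac{\nu}{e\beta}.\tag{1}$$

The branch is therefore worth inserting when $\nu/\beta>e$, whether or not it is in the true tree. Three equally likely histories are enough. We supply them using rare ancestral states, and then tune the pendant branches so that the splits of $\tau'$ have the largest total gain.

### Long-branch repulsion in the Farris zone

In a Farris tree the two long branches are sisters, and in a Felsenstein tree they lie on opposite sides of the internal branch.

**Theorem 2.** *Let $r\ge3$, let $g>0$ be sufficiently small, and let $\tau^*=12|34$ have internal branch length $g^2$. In each case below there is an $r$-state model, with mean rate between $1/2$ and $2$, for which the stated conclusion holds.*

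*(a) If the pendant lengths are $(6g,3g,g,2g)$, joint inference converges to the resolved tree $13|24$.*

*(b) If the pendant lengths are $(2g,2g,g,g)$, then almost surely, for all large $n$, every joint estimate is resolved and has topology $13|24$ or $14|23$.*

### The binary symmetric model on four taxa

Under the binary symmetric model, a branch with *fidelity* $\theta$ changes state with probability $(1-\theta)/2$. Let $\tau^*=12|34$ have pendant fidelities $\theta_1,\dots,\theta_4$ and internal fidelity $\theta_5$. An estimate has a *false split* if its topology is wrong and its internal branch has positive length.

**Theorem 3.** *Under the binary symmetric model on four taxa, for all $\theta_1,\dots,\theta_5\in(0,1)$ and every topology $\tau$,*

$$\max_t\ell(\tau,t)\le\max_t\ell(\tau^*,t).$$

*Almost surely, for all large $n$, no joint estimate is a resolved wrong tree. If $\theta_1\ne\theta_2$ and $\theta_3\ne\theta_4$, then almost surely, for all large $n$, no joint estimate has a false split. In every case, the probability of a false split has limit superior less than $1/2$.*

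The Farris trees of Shaw and Matsen [2017] have equal sister branches, so they belong to the exceptional case. There the wrong topologies can tie with the true one, and sampling noise decides among them.

**Theorem 4.** *In the setting of Theorem 3, let $\theta_1=\theta_2=x$, $\theta_3=\theta_4=y$ and $\theta_5=w$. For fixed $y,w\in(0,1)$ and all sufficiently small $x>0$, the probability of a false split converges to $\arccos(x^2)/\pi$.*

Thus the constant $1/2$ in Theorem 3 cannot be lowered.

Theorem 3 also shows that the strict preference for the Felsenstein topology in Theorem 1 of Shaw and Matsen [2017] does not extend to free branch lengths. Their passage to free lengths uses the claim that the optimum gives equal lengths to equal sister branches. In the regime of Theorem 4, however, the optimum gives length zero to exactly one of the branches leading to taxa 3 and 4.

## Discussion

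We have shown that a correct model, unlimited data and short branches do not together guarantee that joint inference finds even one true split. Any guarantee based on short branches must therefore also use properties of the substitution model. Inspecting the estimate for zero-length branches does not reveal the failures in Theorems 1 and 2, because every inferred branch is positive.

The mechanism differs from long-branch attraction [Felsenstein, 1978], in which a false split wins because its site patterns are the most frequent. In the three-state construction for Theorem 2(a), the winning split is the one whose two-state patterns are the least frequent (Table S1). It wins because a single history represents those patterns especially poorly.

Our models depend on the trees and on the scale $g$, and they have very unequal stationary frequencies. We make no claim that models fitted to real nucleotide data behave in this way. Rare, short-lived states do occur in practice, for example in polymorphism-aware models [Schrempf et al., 2016], and it would be useful to evaluate (1) there. Our results concern the global optimum over topologies, whereas Sagulenko et al. [2018] optimize on a supplied topology. We have not determined whether the outgroup can be removed when $r=4$, or whether Theorem 3 extends to the Jukes–Cantor model or to two states with unequal frequencies.

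## Appendix

### From infinite to finite alignments

**Lemma 1.** *Let $\mathcal O$ be an open set of pairs $(\tau,t)$ that contains every maximizer of $\ell$. Almost surely, $\mathcal O$ contains every joint estimate for all large $n$. Moreover, $\mathcal O$ still contains every maximizer of $\ell$ after a sufficiently small change in $(Q,t^*)$.*

*Proof.* The function $\prod_{\mathbf y}[\max_{\mathbf h}\Pr(\mathbf y,\mathbf h\mid\tau,t)]^{p(\mathbf y)}$ is jointly continuous in the strictly positive vector $p$, the model $Q$ and the pair $(\tau,t)$. The last of these ranges over a compact set, so the set of maximizers is upper semicontinuous in $(p,Q)$. Finally, $p^*$ is strictly positive, is continuous in $(Q,t^*)$, and is the almost sure limit of the empirical frequencies. □

### Models with rare states

Write $\mathcal A=\{0,1\}\cup R$, and call the states in the nonempty set $R$ *rare*. Fix masses $\mu_z>0$ for $z\in R$. Fix conductances $c(a,b)=c(b,a)\ge0$ for distinct states, with $c(0,1)=0$. Let $G$ be the rate matrix in which $0$ and $1$ are absorbing and $G(z,b)=c(z,b)/\mu_z$ for $z\in R$ and $b\ne z$. Put $M_x=\exp(xG)$. We require that

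1. some permutation of $\mathcal A$ that exchanges $0$ and $1$ preserves the masses and conductances, and
2. $M_x(z,b)>0$ for all $x>0$, $z\in R$ and $b\in\mathcal A$.

For small $g,\eta>0$, put $\varepsilon=\eta g$ and define a model by

$$\pi_z=\varepsilon\mu_z,\qquad \pi_0=\pi_1=\tfrac12\Big(1-\varepsilon\sum_z\mu_z\Big),\qquad Q(0,1)=Q(1,0)=1,$$

with $Q(a,b)=\eta\,c(a,b)/\pi_a$ for all other pairs of distinct states. This model is reversible and irreducible, and its mean rate is $1+O(\eta)$.

All asymptotics below are along a sequence with

$$\eta\to0,\qquad g/\eta\to\kappa\in[0,\infty).$$

Thus $g=O(\eta)$, $g^2=O(\varepsilon)$ and $\varepsilon=o(g)$. Constants may depend on everything that is held fixed along the sequence.

Since $gQ\to G$, we have $P_t\to M_x$ whenever $t/g\to x$. From $0$ or $1$, the chain enters $R$ at rate $O(\eta)$, and it leaves each rare state at rate $O(1/g)$. Hence, for $t\le1$ and $z\in R$,

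$$\begin{gathered}P_t(0,1)=t\,(1+O(t+\eta)),\qquad P_t(0,0)=1-t\,(1+O(t+\eta)),\\ P_t(z,z)=1-O(t/g).\end{gathered}\tag{2}$$

Next fix a tree $\tau_0$ on the taxa, possibly multifurcating, and a binary refinement $\tau^*$. Call the splits of $\tau_0$, including the pendant ones, *major*. Call the other splits compatible with $\tau_0$ *minor*. In the generating tree, give each major branch $S$ length $g\alpha_S$ and each minor branch length $\varepsilon\gamma_S$, for fixed positive numbers $\alpha_S$ and $\gamma_S$. Put $\gamma_S=0$ for minor splits not in $\tau^*$.

Each split $S$ has two *split patterns*, which equal $0$ on one side and $1$ on the other. Let $\mathcal D$ consist of all patterns except the all-$0$ pattern, the all-$1$ pattern and the major split patterns.

A *history* assigns states to all nodes of a tree. Any history $\omega$ on $\tau_0$ whose pattern is in $\mathcal D$ contains a rare state or at least two changes. Define its weight by

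$$\phi(\omega)=\lim\frac2\varepsilon\Pr(\omega\mid\tau_0,g\alpha).$$

Explicitly:

- If some node has a rare state $z$, direct the branches away from that node. Then $\phi(\omega)=2\mu_z\prod_S M_{\alpha_S}(\omega_{\text{tail}(S)},\omega_{\text{head}(S)})$.
- If there is no rare state and there are exactly two changes, on $S$ and $S'$, then $\phi(\omega)=\kappa\alpha_S\alpha_{S'}$.
- Otherwise $\phi(\omega)=0$.

For $\mathbf y\in\mathcal D$, let $\sigma(\mathbf y)$ and $\beta(\mathbf y)$ be the sum and the maximum of the weights of its histories. Both are positive, as we see by assigning one rare state to all internal nodes. For a minor split $S$ with split pattern $\mathbf y$, define

$$\nu_S=\gamma_S+\sigma(\mathbf y),\qquad\beta_S=\beta(\mathbf y),\qquad W_S=\max\Big\{0,\ \nu_S\log\frac{\nu_S}{e\beta_S}\Big\}.$$

By requirement 1, these do not depend on which of the two split patterns is used.

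**Lemma 2.** *Let $\tau$ refine $\tau_0$, with major lengths $g\alpha_S(1+o(1))$ and minor lengths $O(\varepsilon)$. For $\mathbf y\in\mathcal D$, put $s(\mathbf y)=t_S$ if $\mathbf y$ is a split pattern of a minor branch $S$ of $\tau$, and $s(\mathbf y)=0$ otherwise. Then*

$$\begin{aligned}2\Pr(\mathbf y\mid\tau,t)&=s(\mathbf y)+\varepsilon\sigma(\mathbf y)+o(\varepsilon),\\ 2\max_{\mathbf h}\Pr(\mathbf y,\mathbf h\mid\tau,t)&=\max\{s(\mathbf y),\varepsilon\beta(\mathbf y)\}+o(\varepsilon).\end{aligned}$$

*Proof.* A history with no change on a minor branch corresponds to a history $\omega$ on $\tau_0$. By (2), each minor branch contributes a factor $1-O(\eta)$, so the history has probability $\varepsilon\phi(\omega)/2+o(\varepsilon)$.

Now consider a history with a change on a minor branch $S$. If an endpoint of $S$ is rare, rooting there bounds its probability by $O(\varepsilon)\cdot O(\eta)$. Otherwise the change is between $0$ and $1$ and contributes a factor $O(\varepsilon)$. If there are further changes, root at an endpoint of $S$. The nearest further change starts from $0$ or $1$ and contributes a factor $O(g)$. Thus the history has probability $o(\varepsilon)$ unless its only change is between $0$ and $1$ on $S$. In that case its probability is $t_S/2+o(\varepsilon)$. □

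### Form of the likelihood

**Proposition 3.** *Far enough along the sequence, every maximizer $(\tau,t)$ of $\ell$ has the following properties. The topology $\tau$ refines $\tau_0$, and it maximizes $\sum_{S\in\tau\setminus\tau_0}W_S$ among the binary refinements of $\tau_0$. All lengths are finite. Every major branch, and every minor branch with $W_S>0$, has positive length.*

*Proof.* We first locate the maximizers, and then expand $\ell$ near them. Let $q_S$ be the total generating probability of the two patterns of a major split $S$. Under the generating tree, the histories with a rare state, a change on a minor branch, or at least two changes have total probability $O(\varepsilon)$. By (2),

$$q_S=g\alpha_S+O(\varepsilon),\qquad p^*(\mathcal D)=O(\varepsilon).$$

*Step 1: normalization.* Let $(\tau,t)$ be arbitrary, and put

$$\Lambda=\sum_{S\in\tau}\log P_{t_S}(0,0),\qquad\rho(t)=\frac{P_t(0,1)}{P_t(0,0)}.$$

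By the spectral decomposition of a reversible chain, $P_t(0,0)$ decreases to $\pi_0$ and the matrix $(\pi_aP_t(a,b))$ is positive semidefinite. The first fact bounds $\pi_0\exp\Lambda$ away from zero. The second, together with the symmetry between $0$ and $1$, gives $\rho\le1$.

Measure probabilities relative to $\pi_0\exp\Lambda$. A history containing a rare state then has relative probability $O(\varepsilon)$. Any other history has relative probability $\prod\rho(t_S)$, with the product taken over its changed branches. Let $J(\mathbf y)$ be the largest relative probability of a history of $\mathbf y$, and write $J_S$ for its value on the patterns of $S$. The all-$0$ and all-$1$ patterns have $J=1$. Therefore $\ell$ differs by a quantity independent of $(\tau,t)$ from

$$\tilde\ell=\Lambda+\sum_{S\in\tau_0}q_S\Big(1+\log\frac{J_S}{q_S}\Big)+\sum_{\mathbf y\in\mathcal D}p^*(\mathbf y)\log\frac{J(\mathbf y)}\varepsilon.\tag{3}$$

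At the generating parameters, $\Lambda=-\sum q_S+O(\varepsilon)$ and $J_S=q_S(1+O(\eta))$. Also, $J(\mathbf y)/\varepsilon$ is bounded away from zero on $\mathcal D$ by Lemma 2. Hence every maximizer satisfies

$$\tilde\ell\ge-O(\varepsilon).\tag{4}$$

*Step 2: location of the maximizers.* Let $T$ be the total length of a maximizer, and put $T_1=\min(T,1)$. By (2) and the facts above, $\Lambda\le-c_0T_1$ for a constant $c_0>0$, and every value of $J$ in (3) is $O(T_1+\varepsilon)$. Since $\log(1+x)\le\sqrt x$,

$$\tilde\ell\le-c_0T_1+O\big(g+\sqrt{gT_1}\big).$$

Together with (4), this gives $T=O(g)$. It follows that $\Lambda=-T+O(\varepsilon)$, and that histories with at least two changes have relative probability $O(\varepsilon)$.

Set $t_S=0$ if the major split $S$ is absent from $\tau$. Let $s$ be the total length of the branches of $\tau$ that are not major. For a large enough constant $C$, the numbers $\bar t_S=\max(t_S,C\varepsilon)$ satisfy $J_S\le\bar t_S(1+O(\eta))$. On $\mathcal D$ we have $J(\mathbf y)=O(s+\varepsilon)$. Substituting in (3),

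$$\tilde\ell\le-\sum_{S\in\tau_0}q_S\Big(\frac{\bar t_S}{q_S}-1-\log\frac{\bar t_S}{q_S}\Big)-s+O\big(\varepsilon+\sqrt{\varepsilon s}\big).$$

Each term of the sum is nonnegative. By (4), $s=O(\varepsilon)$ and each term is $O(\varepsilon)=o(q_S)$. Thus $\bar t_S/q_S\to1$, and so eventually $t_S=\bar t_S$. Every maximizer therefore satisfies the hypotheses of Lemma 2.

*Step 3: expansion.* For any parameters satisfying those hypotheses, $J_S=\rho(t_S)$ for major $S$, and

$$\Lambda=\sum_{S\in\tau_0}\log P_{t_S}(0,0)-s+o(\varepsilon).$$

Write $\log^+=\max(0,\log)$. On $\mathcal D$, Lemma 2 gives

$$\log\frac{J(\mathbf y)}{\varepsilon}=\log\beta(\mathbf y)+\log^+\frac{s(\mathbf y)}{\varepsilon\beta(\mathbf y)}+o(1).$$

Applied to the generating tree, it also shows that the two patterns of a minor split $S$ have total probability $\varepsilon\nu_S+o(\varepsilon)$. Hence

$$\tilde\ell=\Phi+\varepsilon\sum_{S\in\tau\setminus\tau_0}f_S(t_S/\varepsilon)+o(\varepsilon),\qquad f_S(x)=\nu_S\log^+\frac{x}{\beta_S}-x,$$

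where $\Phi$ depends on $(\tau,t)$ only through the major lengths.

The maximum of $f_S$ on $[0,\infty)$ is $W_S$, and it is attained at $0$ or at $\nu_S$. Compare a maximizer of $\ell$ with the tree that has the same major lengths, a refinement with the largest $\sum W_S$, and minor lengths that maximize each $f_S$. There are finitely many refinements, so eventually $\tau$ also has the largest $\sum W_S$. Moreover, $f_S(t_S/\varepsilon)=W_S-o(1)$ on each of its minor branches. Since $f_S(0)=0$, this forces $t_S>0$ when $W_S>0$. □

**Adding states.** The alphabet can be enlarged with an arbitrarily small effect on the numbers $W_S$. Give each new state mass $\delta$, conductance $\delta$ to each old rare state, and no other conductances. Both requirements remain true. As $\delta\to0$, the entries of $M_x$ between old states tend to their previous values, while every history using a new state has weight at most $2\delta$. Thus each $W_S$ tends to its previous value.

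### Huffman weights

The next lemma lets us select a tree by choosing one number for each taxon. It combines the sibling property of Huffman trees [Huffman, 1952, Gallager, 1978] with their optimality for concave costs [Glassey and Karp, 1976]. For the cost $x(1-x)$ used below, see also Goubko [2015]. We include a proof because we need uniqueness.

Start from the partition of a set $I$ into singletons, and $j$ times replace two blocks by their union. We call the $j$ unions a *merge family*. For weights $u_i$, write $u(D)=\sum_{i\in D}u_i$.

**Lemma 4.** *For every rooted binary tree on $I$ there are positive weights, with distinct subset sums, and an ordering $C_1,\dots,C_{|I|-1}$ of its nonsingleton clades with the following property. For each $j$, the sets $C_1,\dots,C_j$ form a merge family. If $D_1,\dots,D_j$ is a different merge family, and $f$ is differentiable and strictly concave with $f'(u(D_i))\ge0$ for all $i$, then*

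$$\sum_{i\le j}f(u(D_i))>\sum_{i\le j}f(u(C_i)).$$

*The weights may be multiplied by any positive constant.*

*Proof.* Draw the tree in the plane, and let the weight of a node be the weight of its clade. Working upward from the deepest level, choose the leaf weights so that the nodes at depth $d$ have weights in $(2^{-d},2^{1-d})$ that increase from left to right. This is possible because the internal nodes at depth $d$ inherit both properties from their children, and the leaves can be inserted among them. A small perturbation makes all subset sums distinct.

When the nonroot nodes are listed by increasing weight, positions $2i-1$ and $2i$ hold siblings. Let $C_i$ be the union of their clades. Then $C_1,C_2,\dots$ is the sequence obtained by always merging the two lightest blocks.

This procedure minimizes the total weight among merge families of any given size. Indeed, that total is $\sum_iu_in_i$, where $n_i$ counts the sets containing $i$. A nonempty merge family contains a pair whose two elements have the largest count. Exchanging these elements with the two lightest ones does not increase the total. Now treat the pair as one element and use induction.

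Order the $D_i$ by increasing weight, and put $d_i=u(D_i)$ and $c_i=u(C_i)$. Each initial segment of the $D_i$ is a merge family, so $\Delta_l=\sum_{i\le l}(d_i-c_i)\ge0$. By concavity and summation by parts,

$$\sum_{i\le j}\big(f(d_i)-f(c_i)\big)\ge\sum_{i\le j}f'(d_i)(d_i-c_i)=\sum_{l<j}\big(f'(d_l)-f'(d_{l+1})\big)\Delta_l+f'(d_j)\Delta_j\ge0.$$

The first inequality is strict unless $d_i=c_i$ for all $i$, which would give $D_i=C_i$. □

### Reconstruction rules for the binary symmetric model

Code the tip states as $X_1,\dots,X_4\in\{-1,1\}$, and write $E_{ij}=\mathbb E[X_iX_j]$ and $E_{1234}=\mathbb E[X_1X_2X_3X_4]$. Then $E_{ij}$ is the product of the fidelities on the path from $i$ to $j$, and $E_{1234}=\theta_1\theta_2\theta_3\theta_4$.

We use the entropy formulation of Addario-Berry et al. [2004] and Mossel et al. [2009]. A *rule* on the topology $ij|kl$ is a pair $(U,V)$ of odd $\{-1,1\}$-valued functions of the tip states. Here $U$ is the state of the node adjacent to $i$ and $j$, and $V$ is the state of the other internal node. By symmetry, most likely ancestral states can always be given by a rule.

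Suppose that the ends of branch $S$ disagree with probability $p_S$ under a given rule. The unique optimal substitution probability for that branch is $\min(p_S,1/2)$. The resulting log-likelihood is $-\log2$ minus the *cost*

$$\sum_SH\big(\min(p_S,1/2)\big),\qquad H(p)=-p\log p-(1-p)\log(1-p).$$

Call a rule *optimal* if it has minimum cost over all three topologies. The maximizers of $\ell$ are exactly the trees fitted to optimal rules. The same description applies to empirical frequencies. There are finitely many rules, so almost surely, for all large $n$, every joint estimate is fitted to a rule that is optimal for $p^*$.

**Lemma 5.** *In an optimal rule, suppose that the state of an internal node is not identically equal to any of the states $Z_1,Z_2,Z_3$ of its neighbors. Then it is their majority. Let $x_i$ be the probability that $Z_i$ differs from both of the others, and let $x_0=1-x_1-x_2-x_3$. If $\mathbb E[Z_1Z_3]\ge0$ and $\mathbb E[Z_2Z_3]\ge0$, then*

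$$x_0x_3>e\,x_1x_2.$$

*Proof.* The three fitted substitution probabilities $s_i$ are positive, so the penalties $\lambda_i=\log((1-s_i)/s_i)$ are finite and nonnegative. Suppose that one penalty is at least the sum of the other two. Copying the corresponding neighbor then does not lower the likelihood, and setting that branch length to zero afterward raises it. This contradicts optimality. The penalties therefore satisfy strict triangle inequalities. Hence the node takes the majority state, and $0<x_i<1/2$ for $i=1,2,3$.

Put $z=x_3$. The correlation assumptions say that $x_i+z\le1/2$ for $i=1,2$. Replacing the state of the node by $Z_3$ changes the cost by

$$\sum_{i=1}^2\big(H(x_i+z)-H(x_i)\big)-H(z).\tag{5}$$

For $x+z\le1/2$, convexity of $H'$ on $(0,1/2]$ and the inequality $x(1-x)\le(x+z)(1-x-z)$ give

$$H(x+z)-H(x)\le\frac z2\log\frac{(1-x)(1-x-z)}{x(x+z)}\le z\log\frac{1-x-z}{x}.$$

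Suppose that $x_0z\le e\,x_1x_2$. Then the sum in (5) is at most

$$z\log\frac{(x_0+x_1)(x_0+x_2)}{x_1x_2}=z\log\Big(1+\frac{x_0(1-z)}{x_1x_2}\Big)\le-z\log z+z\log\big(z+e(1-z)\big).$$

The function $-(1-z)\log(1-z)/z=1-\sum_{k\ge1}z^k/(k(k+1))$ is concave, with values $1$ at $0$ and $\log2$ at $1/2$. Since $1-1/e>0.63>2(1-\log2)$,

$$\log\big(z+e(1-z)\big)\le1-(1-1/e)z<1-2(1-\log2)z\le-\frac{(1-z)\log(1-z)}z.$$

Thus (5) is negative, contradicting optimality. □

### Theorems and proofs

**Proof of Theorem 1.** We use Proposition 3 with $\kappa=0$. It suffices to find masses, conductances, a tree $\tau_0$ refined by both $\tau^*$ and $\tau'$, and numbers $\alpha_S$ such that the following holds when all $\gamma_S$ are set to zero:

> $(\ast)$ The topology $\tau'$ is the unique binary refinement of $\tau_0$ that maximizes $\sum W_S$, and $W_S>0$ on all of its minor branches.

Indeed, by continuity $(\ast)$ persists when the minor branches of $\tau^*$ receive small positive values $\gamma_S$, and when states are added as described above. Proposition 3 applies along every sequence with $\eta\to0$ and $g/\eta\to0$. So there is an $\eta_0>0$ such that, whenever $\eta\le\eta_0$ and $g/\eta\le\eta_0$, every maximizer is resolved with topology $\tau'$ and the mean rate lies in $[1/2,2]$. Fix $\eta=\eta_0$, and let $t^\circ$ have entries $\alpha_S$ and $\eta_0\gamma_S$. Lemma 1 then gives both conclusions of the theorem for $g\le\eta_0^2$.

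*Five states.* Let $\tau_0$ be the star tree. Root $\tau'$ on any branch, and take weights from Lemma 4, scaled to have sum one.

Let $R=\{z,z',z''\}$, with masses $0.32$, $0.32$ and $0.36$. Between rare states put $c(a,b)=\lambda\mu_a\mu_b$. Choose the remaining conductances so that the rates of $G$ into $(0,1)$ are $(1+\delta,1-\delta)$ from $z$, $(1-\delta,1+\delta)$ from $z'$, and $(1,1)$ from $z''$. Both requirements hold for $\lambda>0$ and $0<\delta<1$.

This chain is absorbed at rate $2$, and until then its state is resampled from $\mu$ at rate $\lambda$. Hence $M_x(z,z)-M_x(z,z')=e^{-(2+\lambda)x}$. Integrating the absorption rates, we find

$$M_x(z,0)=\tfrac12(1-e^{-2x})\big(1+\delta\psi(x)\big),\qquad M_x(z,1)=\tfrac12(1-e^{-2x})\big(1-\delta\psi(x)\big),$$

where

$$\psi(x)=\frac{2\,(1-e^{-(2+\lambda)x})}{(2+\lambda)(1-e^{-2x})}.$$

For $z'$ replace $\delta$ by $-\delta$, and for $z''$ replace it by $0$. The function $\psi$ has limit $1$ at zero and limit $2/(2+\lambda)$ at infinity. For large $\lambda$ we can therefore choose pendant parameters $\alpha_i$ with $\psi(\alpha_i)=u_i$.

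Represent a minor split by one of its sides $S$, and put $\chi_i=1$ on $S$ and $\chi_i=-1$ elsewhere. Let $N=2\prod_i\frac12(1-e^{-2\alpha_i})$. A split pattern of $S$ has three histories of nonzero weight, with weights

$$0.36N,\qquad0.32N\prod_i(1+\delta\chi_iu_i),\qquad0.32N\prod_i(1-\delta\chi_iu_i).$$

For small $\delta$, this gives $\beta_S=0.36N$ and

$$\frac{\nu_S}N=1+0.64\,\delta^2\Big(\sum_{i<j}u_iu_j-2u(S)\big(1-u(S)\big)\Big)+O(\delta^4).$$

Since $1/0.36=25/9>e$, every $W_S$ is positive. Taylor expansion gives

$$\frac{W_S}N=K(\delta)-1.28\log(25/9)\,\delta^2\,u(S)\big(1-u(S)\big)+O(\delta^4),$$

where $K(\delta)$ does not depend on $S$. Every topology has $m-3$ internal splits. So $(\ast)$ holds for small $\delta$ provided that $\tau'$ uniquely minimizes $\sum_Su(S)(1-u(S))$.

The sets $C_1,\dots,C_{m-3}$ represent the internal splits of $\tau'$, since three blocks remain after these merges. In any other topology, direct each internal branch toward its heavier side. No node has two outgoing branches, so all of these branches point toward a single internal node. Rooting there shows that the lighter sides form a merge family of size $m-3$, with all weights below $1/2$. Lemma 4 with $f(x)=x(1-x)$ completes this case.

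*Four states.* Let $R=\{z,z'\}$, with both masses equal to one. Put conductance one on consecutive pairs in the path $0,z,z',1$, and zero elsewhere. Both requirements hold. The absorption probabilities $A(x)=M_x(z,0)$ and $B(x)=M_x(z,1)$ satisfy

$$A(x)+B(x)=1-e^{-x},\qquad A(x)-B(x)=\tfrac13(1-e^{-3x}).$$

Thus $A(x)=x+O(x^2)$ and $B(x)=O(x^2)$ near zero, and $B/A$ takes every value in $(0,1/2)$.

Let $I=\{4,\dots,m\}$. The tree $\tau_0$ has three internal nodes, which form a path $v_0,v_1,v_2$. The taxa of $I$ are attached to $v_0$, taxon 3 is attached to $v_1$, and taxa 1 and 2 are attached to $v_2$. Binary refinements of $\tau_0$ correspond to rooted binary trees on $I$. Their minor splits correspond to the $|I|-2$ proper nonsingleton clades $S\subset I$.

Take weights on $I$ from Lemma 4 for the rooted tree defined by $\tau'$, scaled so that every $u_i>\log2$. For $i\in I$, choose $\alpha_i$ with $B(\alpha_i)/A(\alpha_i)=e^{-u_i}$. For a small $\xi>0$, use $\alpha=\xi$ on the three outgroup pendant branches, $\alpha=\xi^2$ on $v_1v_2$, and $\alpha=\xi^3$ on $v_0v_1$.

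Consider the pattern that equals $1$ on $S$ and $0$ elsewhere. A history of nonzero weight must have a rare state at $v_0$, because $\kappa=0$, the states $0$ and $1$ are absorbing, and both occur in $I$. Root the history at $v_0$. If $(v_0,v_1,v_2)$ has states $(z,z,z)$, $(z,z,0)$ or $(z,0,0)$, then up to a factor $1+O(\xi)$ the five outgroup branches contribute

$$A(\xi)^3,\qquad A(\xi)A(\xi^2),\qquad A(\xi^3),$$

respectively. Each of these is $\xi^3(1+O(\xi))$. In every other history of nonzero weight, the outgroup branches contribute $O(\xi^4)$:

- If $v_2$ has state $z'$, there is a factor $B(\xi)^2$.
- If $v_1$ has state $z'$ and $v_2$ does not, there is a factor $B(\xi)\,O(\xi^2)$.
- If only $v_0$ has state $z'$, there is a factor $O(\xi^3)A(\xi)$ or $B(\xi^3)$, according as $v_1$ has state $z$ or $0$.

Put $N=2\xi^3\prod_{i\in I}A(\alpha_i)$. As $\xi\to0$, we obtain

$$\frac{\nu_S}N\to3e^{-u(S)},\qquad\frac{\beta_S}N\to e^{-u(S)},\qquad\frac{W_S}N\to3\log(3/e)\,e^{-u(S)}>0.$$

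Lemma 4 with $j=|I|-2$ and $f(x)=-e^{-x}$ gives $(\ast)$ for small $\xi$. □

**Proof of Theorem 2.** Let $\tau_0$ be the star tree and take $\eta=g$, so that $\varepsilon=g^2$ and $\kappa=1$. Put $\gamma_{12|34}=1$. Use one rare state $z$, with $\mu_z=c(z,0)=c(z,1)=\mu$. A split pattern of $ij|kl$ has three histories, with weights

$$\alpha_i\alpha_j,\qquad\alpha_k\alpha_l,\qquad\frac\mu8\prod_{v=1}^4(1-e^{-2\alpha_v}).$$

For (a), take $\alpha=(6,3,1,2)$ and choose $\mu$ to make the last weight equal to $6$. Table S1 shows that $W_S>0$ only for $S=13|24$.

| Split $S$ | History weights | $\gamma_S$ | $\nu_S$ | $\nu_S/\beta_S$ |
|---|---|---|---|---|
| $12\mid34$ (true) | $18,\ 2,\ 6$ | $1$ | $27$ | $3/2$ |
| $13\mid24$ | $6,\ 6,\ 6$ | $0$ | $18$ | $3$ |
| $14\mid23$ | $12,\ 3,\ 6$ | $0$ | $21$ | $7/4$ |

Table S1: The three splits in Theorem 2(a). Only one ratio exceeds $e$.

For (b), take $\alpha=(2,2,1,1)$ and make the last weight equal to $2$. The ratio $\nu_S/\beta_S$ is then $8/4$ for the true split and $6/2$ for each false split. So the true split has $W_S=0$, and both false splits have $W_S>0$.

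In both cases the strict comparisons between the numbers $W_S$ persist when states are added. Proposition 3 and Lemma 1 finish the proof. □

**Proof of Theorem 3.** Consider an optimal rule on a wrong topology with $U\not\equiv V$. We distinguish three cases, according to how many of $U$ and $V$ copy an adjacent tip.

*Case 1: neither does.* After relabeling, the topology is $13|24$. Let $q_0$ be the probability that all tips agree, and let $q_i$ be the probability that tip $i$ alone differs. Let $q_{12},q_{13},q_{14}$ be the probabilities of the patterns $12|34$, $13|24$ and $14|23$.

Expanding these probabilities in terms of moments gives

$$q_0q_{13}+q_{12}q_{14}-q_1q_3-q_2q_4=\tfrac18\big(E_{1234}-E_{12}E_{34}+E_{13}E_{24}-E_{14}E_{23}\big)=0.\tag{6}$$

The last equality combines the two invariants of Cavender and Felsenstein [1987], and it follows directly from the product formulas for the moments.

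The generating process is a ferromagnetic Ising model. Increasing functions of its states are therefore nonnegatively correlated, also after conditioning on the states of some nodes [Fortuin et al., 1971]. Conditioning two tips to equal $1$ and applying this to the other two, we obtain

$$q_0q_{12}\ge\max(q_1q_2,\,q_3q_4),\qquad q_0q_{14}\ge\max(q_1q_4,\,q_2q_3).\tag{7}$$

By Lemma 5, both internal nodes take the majority state of their neighbors. This determines the rule except on the patterns $12|34$ and $14|23$, where it says only that $U=V$. Exactly one tip agrees with the common value on both of these patterns. The Klein four-group permutes the tips transitively and preserves all three topologies, so we may assume that this is tip 1. Then

$$V=\operatorname{maj}(X_1,X_2,X_4),\qquad U=\operatorname{maj}(X_1,X_3,V).$$

These functions are odd and increasing, so the correlation assumptions of Lemma 5 hold. Applying that lemma at $U$ and at $V$ gives

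$$\begin{aligned}(q_0+q_2+q_4)\,q_{13}&>e\,q_1(q_3+q_{12}+q_{14}),\\(q_0+q_1+q_3)\,q_{13}&>e\,(q_2+q_{14})(q_4+q_{12}).\end{aligned}\tag{8}$$

By (7), $q_0(q_3+q_{12}+q_{14})\ge q_3(q_0+q_2+q_4)$. The first line of (8) thus implies $q_0q_{13}>e\,q_1q_3$.

Also by (7), the quantity $q_0(q_2q_{12}+q_4q_{14})$ is at least $2q_2q_3q_4$, and is at least $q_1(q_2^2+q_4^2)\ge2q_1q_2q_4$. Averaging these bounds gives

$$q_0(q_2+q_{14})(q_4+q_{12})\ge q_2q_4(q_0+q_1+q_3).$$

The second line of (8) thus implies $q_0q_{13}>e\,q_2q_4$. Adding the two conclusions and using (6),

$$2q_0q_{13}>e\,(q_1q_3+q_2q_4)\ge e\,q_0q_{13},$$

which is impossible.

*Case 2: exactly one does.* Name the tips so that the fitted topology is $ij|kl$, the copying node is $V=X_k$, and the true topology is $ik|jl$. By Lemma 5,

$$U=\operatorname{maj}(X_i,X_j,X_k)=\tfrac12(X_i+X_j+X_k-X_iX_jX_k).$$

The triple $(X_i,X_j,X_k)$ comes from a three-taxon tree with fidelities $\theta_i$, $\theta_j\theta_5$ and $\theta_k$. Let $o_1,o_2,o_3\in(0,1)$ be the corresponding odds $(1-\theta)/(1+\theta)$. In the notation of Lemma 5,

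$$(x_0,x_1,x_2,x_3)\propto(1+o_1o_2o_3,\ o_1+o_2o_3,\ o_2+o_1o_3,\ o_3+o_1o_2).$$

If $o_3\le o_1o_2$, then

$$\frac{x_0x_3}{x_1x_2}\le\frac{2o_1o_2(1+o_3)}{o_1o_2(1+o_3)^2}<2,$$

contrary to Lemma 5. So $o_3>o_1o_2$, which rearranges to $\theta_k-\theta_i<\theta_j\theta_5(1-\theta_i\theta_k)$. Consequently

$$\mathbb E[X_lU]-E_{kl}=\frac{\theta_l}2\big[\theta_j(1-\theta_i\theta_k)-\theta_5(\theta_k-\theta_i)\big]>0.$$

Now replace $V$ by $U$. The cost of the internal branch moves to the branch leading to $k$, and the cost of the branch leading to $l$ strictly decreases. This contradicts optimality.

*Case 3: both do.* Name the tips so that the fitted topology is $ij|kl$, with $U=X_j$ and $V=X_k$. The fitted tree is then the path $i,j,k,l$. Comparing it with the stars centered at $k$ and at $j$ gives

$$E_{ij}\ge E_{ik},\qquad E_{kl}\ge E_{jl}.\tag{9}$$

The true topology cannot be $ik|jl$, since then $E_{ik}E_{jl}>E_{ij}E_{kl}$. It is therefore $il|jk$, and (9) forces $\theta_j=\theta_k$. The rule $U=V=X_k$ then has the same cost as the path.

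A rule with $U\equiv V$ is available on every topology. We have thus shown that some optimal rule lies on $\tau^*$, which proves the inequality in the theorem. We have also shown that an optimal rule with a false split has pendant branches of length zero, and that it requires two sister tips of equal fidelity. This proves the two almost sure statements.

It remains to bound the probability of a false split when Case 3 occurs. Every spanning tree on the four tips is a path or a star, and so comes from a rule. Replacing either end edge of the optimal path by $il$ therefore shows that $E_{il}\le\min(E_{ij},E_{kl})$. Since $E_{ij}E_{kl}<E_{il}E_{jk}$, it follows that $E_{il}<E_{jk}$. Hence all optimal paths with a false split have the same middle pair $\{j,k\}$.

By the empirical version of (9), for large $n$ such a path is selected only if the sample means of

$$X_i(X_j-X_k)\qquad\text{and}\qquad X_l(X_j-X_k)$$

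have a nonpositive product. These variables have mean zero, variance $2(1-E_{jk})$ and covariance $2\theta_i\theta_l(1-E_{jk})$. Two centered jointly normal variables with correlation $\varrho$ have opposite signs with probability $\arccos(\varrho)/\pi$. By the central limit theorem, the probability of a nonpositive product therefore tends to

$$\frac{\arccos(\theta_i\theta_l)}\pi<\frac12.\tag{10}$$

□

**Proof of Theorem 4.** We first reduce to spanning trees, adapting the argument that Mossel et al. [2009] give for nearly uniform data. Set $x=0$, so that $X_1$, $X_2$ and $(X_3,X_4)$ are independent. For all $(\tau,t)$,

$$\ell(\tau,t)\le\sum_{\mathbf y}p^*(\mathbf y)\log\Pr(\mathbf y\mid\tau,t)\le\sum_{\mathbf y}p^*(\mathbf y)\log p^*(\mathbf y),$$

and the rule $U=V=X_3$ attains equality throughout. At any maximizer, each pattern must therefore have only one history of positive probability.

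It follows that every internal node is joined to a tip by branches of length zero. Otherwise we could flip its state, together with the states of all nodes joined to it by such branches, and obtain a second history. So every optimal rule describes a spanning tree on the tips. There are finitely many rules and their costs are continuous, so the same holds for all pattern frequencies sufficiently close to this $p^*$.

Now fix a sufficiently small $x>0$ with $x<yw$. Almost surely, for large $n$, every joint estimate is a minimum-cost spanning tree on the tips, and the cost of an edge is strictly decreasing in its empirical correlation. The generating correlations satisfy

$$E_{34}=y^2\ >\ E_{13}=E_{14}=E_{23}=E_{24}=xyw\ >\ E_{12}=x^2>0.$$

The spanning tree therefore contains the edge $34$, and it joins each of tips 1 and 2 to whichever of tips 3 and 4 is more correlated with it in the sample. It has a false split exactly when the two choices differ. Apart from ties, whose probability tends to zero, this is the event that the sample means of $X_1(X_3-X_4)$ and $X_2(X_3-X_4)$ have opposite signs. As in (10), its probability converges to $\arccos(x^2)/\pi$. □
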